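\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\KL}{\mathrm{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\CM}{\mathcal{C}_M}
\newcommand{\En}{\mathcal{E}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\bF}{\bar F}

\begin{document}
\title{Fast exact Bayesian filters in models with jumps:\\ existence and optimal accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with exact filtering in linear and Gaussian models with jumps. Petetin and Desbouvries replaced the Jump Markov State Space System (JMSS) by a model which has the same state transition and the same likelihood, and in which the optimal estimate is computed exactly in linear time. Their construction needs an algebraic condition which fails for almost every system with fewer outputs than states, and its Kullback--Leibler Divergence (KLD) from the JMSS cannot be made arbitrarily small. We remove both limitations by giving the model a finite memory $M$. We show that such models exist if and only if a finite-window observability condition holds, which is the case for almost every JMSS. Under this condition alone, we build models with an exact filter of cost $O(MK^{M+1})$ per observation, where $K$ is the number of regimes, and with a KLD rate which is exponentially small in $M$. For almost every JMSS, these models coincide with the JMSS on all windows of $M-O(1)$ observations, and their KLD rate is the smallest possible for memory $M$, up to a factor which does not depend on $M$.
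\end{abstract}

\section{Introduction}

\subsection{Background}

Consider hidden states $x_k\in\mathbb R^m$, hidden regimes $r_k\in\{1,\dots,K\}$ and observations $y_k\in\mathbb R^p$, $k\ge0$. We write $x_{i:k}=(x_i,\dots,x_k)$, $\rr$ for the whole sequence of regimes, and $\N(x;\mu;P)$ for the Gaussian probability density function (pdf). The filtering problem is the recursive computation of
\begin{equation}
\Phi_k=\E(\varphi(x_k)\,|\,y_{0:k}),\qquad \varphi(x)=x\ \text{ or }\ \varphi(x)=xx^T .
\end{equation}
An application is specified by the law of $\rr$ and by two pdfs, called its physical properties in \cite{PD}:
\begin{equation}
f(x_k|x_{k-1},r_k)=\N(x_k;F_kx_{k-1};Q_k),\qquad g(y_k|x_k,r_k)=\N(y_k;H_kx_k;R_k).
\end{equation}
Here $F_k=F(r_k)$, and likewise for $H_k$, $Q_k$ and $R_k$. Given $r_0$, the state $x_0$ is Gaussian with mean $m_0(r_0)$. Throughout, its covariance and the matrices $Q(r)$, $R(r)$ are positive definite, and $\rr$ is an irreducible homogeneous Markov chain whose initial law has full support. A path of regimes is \emph{possible} if it has positive probability. The Jump Markov State Space System (JMSS), denoted by $p^1$, is the model
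\begin{equation}\label{ss}
x_k=F_kx_{k-1}+u_k,\qquad y_k=H_kx_k+v_k
\end{equation}
in which, given $\rr$, $x_0$ and all the noises $u_k\sim\N(0;Q_k)$, $v_k\sim\N(0;R_k)$ are independent.

In the JMSS the filtering pdf is a mixture of up to $K^{k+1}$ Gaussians. A first group of methods approximates this mixture, by pruning or merging \cite{Tugnait,Kim,Hashimzade}, by interacting multiple models \cite{IMM}, or by sampling \cite{ChenLiu,Doucet}. The error caused by truncating the regime history is analyzed in \cite{Chopin}.

A second group changes the model so that $\Phi_k$ becomes exactly computable. Pieczynski \cite{Piec} showed that this can be done in conditionally linear models where $(r_k,y_k)$ is a Markov chain. Petetin and Desbouvries \cite{PD} built models of this kind which retain $f$ and $g$, and found the one closest to the JMSS in Kullback--Leibler Divergence (KLD). Related Gaussian models appear in \cite{PD2,Derrode,Abbassi}, and nonlinear or non-Gaussian systems are treated in \cite{Gorynin,Zheng}.

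The result of \cite{PD} has two limitations. First, it needs matrices $A(r_{k-1:k})$ such that
\begin{equation}\label{PDcond}
H_kF_k=A(r_{k-1:k})H_{k-1},
\end{equation}
together with a positivity condition on the noise covariances. If $p<m$, \eqref{PDcond} fails for almost all parameters; in particular it fails for tracking from position measurements. Second, the KLD per time step is imposed by the parameters and cannot be reduced by spending more computation. To our knowledge, later work has not removed either limitation while keeping $f$ and $g$ exactly.

\subsection{Contributions of this paper}

We study the following extension of the models of \cite{PD}.

\begin{definition}\label{def-class}
A model $q$, specified for every initial mean $m_0(\cdot)$, belongs to the class $\CM$ of \emph{constrained models with memory $M\ge1$} if the two conditions below hold.
\begin{itemize}
\item[(C1)] $\rr$ has the same law as in $p^1$. Given $\rr$, $(x_{0:k},y_{0:k})$ is Gaussian, its law depends on $r_{0:k}$ only, and
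$q(x_0|\rr)=p^1(x_0|r_0)$, $q(x_k|x_{k-1},\rr)=f(x_k|x_{k-1},r_k)$, $q(y_k|x_k,\rr)=g(y_k|x_k,r_k)$.
\item[(C2)] For $k\ge M$, $q(y_k|y_{0:k-1},\rr)=\N(y_k;\sum_{l=1}^MA_{k,l}y_{k-l};S_k)$, where $A_{k,l}$ and $S_k$ are functions of $k$ and $r_{k-M:k}$ which do not involve $m_0$.
\end{itemize}
\end{definition}

The exactly solvable models of \cite{PD} belong to $\mathcal C_1$. The requirement on $m_0$ is taken from \cite[Prop.~1]{PD}. Let $F_{k,i}=F_k\cdots F_{i+1}$, with $F_{i,i}=I$. For $d\ge1$ we introduce the condition
\begin{equation*}
(\mathrm O_d)\qquad H_jF_{j,0}\,\xi=0\ \text{ for }0\le j<d\quad\Longrightarrow\quad H_dF_{d,0}\,\xi=0,\qquad\text{for every possible path } r_{0:d}.
\end{equation*}
Thus $(\mathrm O_1)$ is \eqref{PDcond}. The condition holds for some $d$ if the system is pathwise observable \cite{Babaali}. By the Cayley--Hamilton theorem, it also holds with $d=m$ whenever $F$ and $H$ do not switch. Our results are the following.
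\begin{enumerate}
\item Some class $\CM$ is nonempty if and only if some $(\mathrm O_d)$ holds. In that case every $\CM$ with $M$ large contains a model with an exact linear-time filter, whose KLD rate from the JMSS is exponentially small in $M$ (Theorem~\ref{th1}). Neither stability nor any condition on the noise levels is needed.
\item For invertible $F(r)$ we prove a lower bound on the KLD rate of every model of $\CM$. Under a regularity condition our models attain it up to a constant factor, and they coincide with the JMSS on windows of $M-O(1)$ observations (Theorem~\ref{th2}).
\item All these hypotheses hold for almost every JMSS (Proposition~\ref{p-reg}), and for the maneuvering target model with position measurements.
\end{enumerate}

The method is to keep both noises in \eqref{ss} white, and to correlate $u_k$ weakly with old observation noises. The correlations are chosen so that a linear predictor based on a finite window becomes the exact conditional mean. Such limited memory predictors are classical \cite{Jazwinski,Shmaliy}, but in the original model they are in general suboptimal. It is also classical that a Gaussian law has a Markov extension of order $M$ with the same windows \cite{Dym}. This does not solve our problem, because the coefficients of that extension involve the law of $x_{k-M}$ given $\rr$, and hence the whole regime history.

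Section~\ref{sec-models} gives the construction for a fixed sequence of jumps. Section~\ref{sec-filter} makes the jumps random, derives the filter and states the two theorems. Section~\ref{sec-ex} treats two examples. Most proofs are in the appendices.

\section{Physically constrained models with finite memory}\label{sec-models}

In this section $(\mathrm O_d)$ holds and $\rr$ is a fixed possible sequence. Multiplying $y_k$, $H_k$ and $v_k$ by $R_k^{-1/2}$, we may assume that $R_k=I$; the same convention is used in the appendices. We put $G_k=Q_k^{1/2}$ and $u_k=G_k\alpha_k$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The letter $c$ denotes positive constants which depend only on the JMSS and on the integer $n$ introduced below.

\subsection{Reduction to the observable part}

Let $\U(r)$ be the space of vectors $\xi$ such that $H_jF_{j,0}\xi=0$ for all $j\ge0$ and all possible paths with $r_0=r$. Let $\Pi_k$ be the orthogonal projector onto $\U(r_k)^\perp$. By definition, $H_k\,\U(r_k)=\{0\}$ and $F_k\,\U(r_{k-1})\subset\U(r_k)$. We set $\bF_k=\Pi_kF_k$; the products of these matrices satisfy $\bF_{k,i}=\Pi_kF_{k,i}$ for $k>i$. Define the reduced state by
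\begin{equation}\label{red}
s_0=x_0,\qquad s_k=\bF_ks_{k-1}+u_k .
\end{equation}
By induction $x_k-s_k\in\U(r_k)$, so $y_k=H_ks_k+v_k$. If all the $\U(r)$ are trivial, then $s_k=x_k$.

Suppose that $H_jF_{j,0}\xi=0$ for $j<d$. Applying $(\mathrm O_d)$ repeatedly, we see that the output vanishes along every possible continuation, so $\bF_{d,0}\xi=0$. Consequently every solution of \eqref{red} satisfies
\begin{equation}\label{rec}
|s_{i+d}|\le c\sum_{j=i}^{i+d-1}\big(|H_js_j|+|u_{j+1}|\big).
\end{equation}
Indeed both sides are seminorms in $(s_i,u_{i+1:i+d})$, the left one vanishes when the right one does, and there are finitely many paths $r_{i:i+d}$. By \eqref{rec}, $s_{i+d}$ is a linear function, with bounded coefficients, of the vectors $H_js_j=y_j-v_j$ and $u_{j+1}$. So, whatever the correlations between the noises,
\begin{equation}\label{bdd}
\text{for $i\ge d$, $\ s_i$ minus some linear function of $y_{i-d:i-1}$ has covariance at most $cI$.}
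\end{equation}

\subsection{A reference model and its Kalman filter}

Let $n\ge d$, and let $N\ge2n$ be a multiple of $n$. The nonnegative multiples of $N$ are called \emph{anchors}. We write $v_{[t]}=v_{t:t+n-1}$. For each anchor $t$, let $X_t$ be a $pn\times m$ matrix which is a function of $r_{t:t+n}$ and satisfies $\|X_t\|\le\varepsilon\le1/2$. We express the observation noise through new variables $\omega_j$:
\begin{equation}\label{omega}
v_{[t]}=X_t\alpha_{t+n}+W_t\,\omega_{[t]},\qquad W_t=(I-X_tX_t^T)^{1/2},
\end{equation}
and $v_j=\omega_j$ at all other times. The \emph{reference model} $\pi$ is the law under which the $\alpha_j$ and the $\omega_j$ are independent standard Gaussian vectors, independent of $x_0$. When $\varepsilon=0$, it is $p^1(\cdot|\rr)$. We shall need $\varepsilon>0$ for exceptional systems only.

A \emph{grid time} is a multiple of $n$ if $\varepsilon>0$, and any integer if $\varepsilon=0$. For grid times $t<k$, the pair $(s_k,y_{t:k-1})$ is linear in $(s_t,\alpha_{t+1:k},\omega_{t:k-1})$, and $(s_t,y_{0:t-1})$ is linear in $(x_0,\alpha_{1:t},\omega_{0:t-1})$. Gaussian conditioning therefore gives
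\begin{equation}\label{dec}
s_k=\Psi_{k,t}\,s_t+(\text{a linear function of }y_{t:k-1})+\zeta_{k,t},
\end{equation}
where under $\pi$ the vector $\zeta_{k,t}$ is centered and independent of $(x_0,\alpha_{1:t},\omega_{0:t-1},y_{t:k-1})$. The matrix $\Psi_{k,t}$ depends on $r_{t:k}$ only, and we set $\Psi_{t,t}=I$. It measures how much the Kalman Filter (KF) started from a known $s_t$ remembers this state at time $k$.

The \emph{null trajectory} on $[t,k]$ from $\xi$ is the conditional mean of the states and noises, under $\pi$, given $s_t=\xi$ and $y_{t:k-1}=0$. It ends at $s_k=\Psi_{k,t}\xi$. Its remaining energy at a grid time $j$ is $\En_j=|\alpha_{j+1:k}|^2+|\omega_{j:k-1}|^2$. The next result is a version of the classical exponential stability of the KF \cite{AM} (see Appendix~\ref{app-ref} for the proofs of this subsection).

\begin{proposition}\label{p-decay}
There is $\theta\in(0,1)$, depending only on the JMSS and on $n$, such that for grid times $t\le i\le j\le k$ the null trajectory on $[t,k]$ from $\xi$ satisfies
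\begin{equation}\label{decay}
\Psi_{k,t}\xi=\Psi_{k,i}s_i,\qquad |s_j|^2+\En_j\le c\,\theta^{2(j-i)}|s_i|^2 .
\end{equation}
In particular $\|\Psi_{k,t}\|\le c\,\theta^{k-t}$. If $\varepsilon=0$, $c$ and $\theta$ can be taken independent of $n$.
\end{proposition}

We are going to cancel the small matrix $\Psi_{k,t}$ by means of $\omega_{[t]}$. For this, the conditional mean of $\omega_{[t]}$ must be sensitive to $s_t$.

\begin{definition}\label{def-reg}
The JMSS is \emph{regular} if some $(\mathrm O_d)$ holds and there are $n\ge d$ and $c$ such that, for $\varepsilon=0$ and all possible paths, every null trajectory on $[t,k]$ with $k\ge t+n$ satisfies $|s_{t+n}|\le c\,|v_{t:t+n-1}|$.
\end{definition}

We shall see that almost every JMSS is regular. For the other ones, a suitable $X_t$ provides the sensitivity.

\begin{proposition}\label{p-inner}
Let $n=\max(d,2m)$ and $0<\varepsilon\le1/2$. One can choose the $X_t$ so that every null trajectory which starts at an anchor $t$ satisfies $|s_{t+n}|\le(c/\varepsilon)\,|\omega_{[t]}|$.
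\end{proposition}

\subsection{Construction of the models}

Let the lag $L$ be a large multiple of $N$. If the JMSS is regular, we take $n$ from Definition~\ref{def-reg}, $\varepsilon=0$ and $\kappa=1$. Otherwise we take $n$ and $X_t$ from Proposition~\ref{p-inner}, with $\varepsilon=\theta^{L/2}$ and $\kappa=1/\varepsilon$.

Let $t$ be an anchor and $k=t+L$. Consider the two linear functions
\[
\hat s=\E_\pi(s_k\,|\,s_t,y_{t:k-1}),\qquad \hat\omega=\E_\pi(\omega_{[t]}\,|\,s_t,y_{t:k-1}),
\]
and let $D_t$ be the coefficient of $s_t$ in $\hat\omega$. By \eqref{decay} and the choices above, $|\Psi_{k,t}\xi|\le c\kappa\|\Psi_{k,t+n}\|\,|D_t\xi|$ for all $\xi$. So the matrix $\Lambda_t=-G_k^{-1}\Psi_{k,t}D_t^+$, where $D_t^+$ is the pseudo-inverse, satisfies
\begin{equation}\label{Lambda}
\Psi_{k,t}+G_k\Lambda_tD_t=0,\qquad \|\Lambda_t\|\le c\kappa\|\Psi_{k,t+n}\|\le c\,\theta^{L/2}.
\end{equation}
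By the first relation, the predictor
\begin{equation}\label{sigma}
\sigma_k=\hat s+G_k\Lambda_t\hat\omega
\end{equation}
is a linear function of $y_{t:k-1}$ alone. Its error $e_k=s_k-\sigma_k$ is linear in $(s_t,\alpha_{t+1:k},\omega_{t:k-1})$. When the noises vanish, $\hat s=s_k$ and $\hat\omega=0$, so $s_t$ does not appear in $e_k$. We can thus write
\begin{equation}\label{error}
e_k=G_k\Big(\alpha_k+\sum_{t<i<k}\Theta_{k,i}\,\alpha_i\Big)+(\text{a linear function of }\omega_{t:k-1}).
\end{equation}
All the coefficients in \eqref{sigma} and \eqref{error} depend on $r_{t:k}$ only.

It remains to choose correlations which make $e_k$ orthogonal to the whole past of the observations. For arbitrary anchors $k$ and $t$, define
\begin{equation}\label{Crec}
C_{k,t}=\begin{cases}
0,&k<t+L,\\
\Lambda_t,&k=t+L,\\
-\sum_{i}\Theta_{k,i}\,C_{i,t},&k>t+L,
\end{cases}
\end{equation}
where the sum runs over the anchors $i$ with $k-L<i<k$. By induction, $C_{k,t}$ depends on $r_{t:k}$ only. Our model $q(\cdot|\rr)$ is given by \eqref{ss} and \eqref{omega}, where $x_0$ keeps its law, and $(\alpha,\omega)$ is centered Gaussian and independent of $x_0$, with
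\begin{equation}\label{qdef}
\Cov_q(\alpha)=I,\qquad\Cov_q(\omega)=I,\qquad \Cov_q(\alpha_k,\omega_{[t]})=C_{k,t}\ \text{ for anchors }k,t,
\end{equation}
and with all other cross-covariances equal to zero.

\begin{proposition}\label{p-valid}
There are $N$ and $L_0$, depending only on the JMSS, such that for every multiple $L\ge L_0$ of $N$ and every $T$, the block matrix $C^{(T)}=(C_{k,t})_{k,t\le T}$ satisfies
\begin{equation}\label{Cbound}
\|C^{(T)}\|\le\tfrac12,\qquad \|C^{(T)}\|_F^2\le4\sum_{t+L\le T}\|\Lambda_t\|_F^2 .
\end{equation}
In particular \eqref{qdef} is a positive definite covariance.
\end{proposition}

From now on $N$ has this value and $L\ge L_0$. This proposition and the next one are proved in Appendix~\ref{app-constr}.

\subsection{Exact forgetting and invariance properties}

\begin{proposition}\label{p-forget}
For every anchor $k\ge L$, the error $e_k$ is independent of $y_{0:k-1}$ under $q(\cdot|\rr)$. Hence
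$q(s_k|y_{0:k-1},\rr)=\N(s_k;\sigma_k;\Cov_q(e_k))$, and this pdf depends on $(y_{k-L:k-1},r_{k-L:k})$ only.
\end{proposition}

So the KF of the reduced state forgets exactly, and not only asymptotically. The physical properties are nevertheless preserved.

\begin{proposition}\label{p-inv}
The pdf $q(x_{0:k},y_{0:k}|\rr)$ depends on $r_{0:k}$ only, and
\begin{equation}\label{inv}
q(x_{0:k}|\rr)=p^1(x_{0:k}|\rr),\qquad q(y_k|x_{0:k},y_{0:k-1},\rr)=g(y_k|x_k,r_k).
\end{equation}
If $\varepsilon=0$, then $q(x_{0:k},y_{k-l:k}|\rr)=p^1(x_{0:k},y_{k-l:k}|\rr)$ for $0\le l\le\min(k,L-n)$.
\end{proposition}

\begin{IEEEproof}
For an anchor $t$, the time $t+n$ is not an anchor, so $\alpha_{t+n}$ is independent of $\omega$. Thus \eqref{omega} and \eqref{qdef} give $\Cov_q(v)=I$. The only nonzero covariances between $\alpha$ and $v$ are
\begin{equation}\label{cross}
\Cov_q(\alpha_{t+n},v_{[t]})=X_t^T,\qquad \Cov_q(\alpha_k,v_{[t]})=C_{k,t}W_t\quad(k\ge t+L),
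\end{equation}
for anchors $t$ and $k$. They depend on $r_{t:t+n}$ and on $r_{t:k}$ respectively. Hence $\alpha$ is white, and $v_k$ is independent of $(x_0,\alpha_{1:k},v_{0:k-1})$, which proves the first claims. If $\varepsilon=0$, then $\Cov_q(\alpha_i,v_j)=0$ for $i-j\le L-n$, which proves the last one.
\end{IEEEproof}

The second identity in \eqref{inv} is stronger than (C1) requires: the sensor is exactly that of the JMSS.

\section{Exact filtering in the models with jumps}\label{sec-filter}

We now let the jumps be random. For $M$ large, put $L=N\lfloor M/N\rfloor-N$, so that $M-2N<L\le M-N$. We denote by $q^M$ the model in which $\rr$ follows the given Markov chain and $(x,y)$ follows $q(\cdot|\rr)$. We also return to the original scale of the observations.

\subsection{The exact filter}

\subsubsection{Preliminary result}
Let $\hat x_j$ and $P_j$ be the mean and the covariance of $x_j$ given $(y_{0:j},\rr)$ in $q^M$. Because of the unobservable part of the state, they may depend on all of $r_{0:j}$. However they obey affine recursions (see Appendix~\ref{app-filter}).

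\begin{proposition}\label{p-affine}
The model $q^M$ belongs to $\CM$. For $j\ge M$,
\begin{equation}\label{affine}
\hat x_j=F_j\hat x_{j-1}+\beta_j,\qquad P_j=F_jP_{j-1}F_j^T+V_j,
\end{equation}
where $\beta_j$ is linear in $y_{j-M:j}$. The coefficients of $\beta_j$, the matrix $V_j$, and the matrices $A_{j,l}$, $S_j$ of (C2) depend only on $j\bmod N$ and on $r_{j-M:j}$.
\end{proposition}

\subsubsection{The algorithm}
We can now sum over the old regimes, as is done for $M=1$ in \cite{Piec,PD}. For each $r_{j-M+1:j}$ define
\begin{equation}\label{wdef}
(w^0_j,w^1_j,w^2_j)=\sum_{r_{0:j-M}}q^M(r_{0:j},y_{0:j})\,\big(1,\ \hat x_j,\ \hat x_j\hat x_j^T+P_j\big).
\end{equation}
By (C1) and (C2), the weight $q^M(r_{0:j},y_{0:j})$ is the previous weight multiplied by
$\gamma_j=p^1(r_j|r_{j-1})\,\N(y_j;\sum_lA_{j,l}y_{j-l};S_j)$. None of $\gamma_j$, $\beta_j$, $V_j$ involves $r_{0:j-M-1}$. Inserting \eqref{affine} in \eqref{wdef} thus gives
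\begin{align}
w^0_j&=\sum_{r_{j-M}}\gamma_j\,w^0_{j-1},\qquad\qquad
w^1_j=\sum_{r_{j-M}}\gamma_j\big(F_jw^1_{j-1}+\beta_jw^0_{j-1}\big),\label{w01}\\
w^2_j&=\sum_{r_{j-M}}\gamma_j\big(F_jw^2_{j-1}F_j^T+F_jw^1_{j-1}\beta_j^T+\beta_j(F_jw^1_{j-1})^T+(\beta_j\beta_j^T+V_j)w^0_{j-1}\big).\label{w2}
\end{align}
The filter consists of three steps.
\begin{itemize}
\item[\bf S.1] Tabulate off line the coefficients of Proposition~\ref{p-affine}, for the $N$ phases and the at most $K^{M+1}$ windows.
\item[\bf S.2] For $j<M$, enumerate the paths $r_{0:j}$. This gives $\Phi_j$, and \eqref{wdef} at $j=M-1$.
\item[\bf S.3] For $j\ge M$, apply \eqref{w01}--\eqref{w2}. The two moments $\Phi_j$ are $\sum w^1_j/\sum w^0_j$ and $\sum w^2_j/\sum w^0_j$, where the sums run over $r_{j-M+1:j}$.
\end{itemize}
For fixed $m$ and $p$, step S.3 takes $O(MK^{M+1})$ operations per observation.

\subsubsection{Main result}
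Let $\KL_T(q\|p^1)$ be the KLD between the laws of $(x_{0:T},y_{0:T},r_{0:T})$, and let
$\mathcal J_T(q)=\KL_T(q\|p^1)+\KL_T(p^1\|q)$.

\begin{theorem}\label{th1}
If $\CM$ is nonempty, then $(\mathrm O_M)$ holds. Conversely, suppose that $(\mathrm O_d)$ holds for some $d$. Then there are $M_0$, $c$ and $\theta<1$ such that, for every $M\ge M_0$, the model $q^M$ belongs to $\CM$ and has the following properties.
\begin{enumerate}
\item It satisfies the physical constraints in the strong form \eqref{inv}.
\item $\Phi_k$ is computed exactly with $O(MK^{M+1})$ operations per observation. If all the $\U(r)$ are trivial, the whole pdf $q^M(x_k|y_{0:k})$ is obtained at this cost, as a mixture of at most $K^M$ Gaussians.
\item $\mathcal J_T(q^M)\le c\,T\,\theta^M$ for every $T$.
\end{enumerate}
\end{theorem}

The proof is completed in Appendix~\ref{app-filter}.

\subsection{Optimality of the approximation of the JMSS}

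We now ask whether another model of $\CM$ could be much closer to the JMSS. With $\Psi$ computed for $\varepsilon=0$, define
\begin{equation}
\psi(M)=\E\,\|\Psi_{M,0}\|^2,
\end{equation}
where $r_{0:M}$ follows the stationary version of the chain. This is the mean square memory, after $M$ steps, of the ordinary KF which knows the jumps.

\begin{theorem}\label{th2}
Suppose that some $(\mathrm O_d)$ holds and that the matrices $F(r)$ are invertible. There are $c$ and $M_0$, depending only on the JMSS, with the following properties.
\begin{enumerate}
\item For every $M\ge1$ and every $q\in\CM$,
\begin{equation}\label{lower}
\liminf_{T\to\infty}\frac1T\min\big\{\KL_T(q\|p^1),\ \KL_T(p^1\|q)\big\}\ \ge\ \psi(M)/c .
\end{equation}
\item If the JMSS is regular and $M\ge M_0$, then
\begin{equation}\label{upper}
\mathcal J_T(q^M)\le c\,T\,\psi(M)\qquad\text{for every }T,
\end{equation}
and $q^M(x_{0:k},y_{k-l:k},r_{0:k})=p^1(x_{0:k},y_{k-l:k},r_{0:k})$ for $0\le l\le\min(k,M-M_0)$.
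\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app-opt}. For a regular JMSS with invertible dynamics, the best KLD rate in $\CM$ is therefore of the exact order $\psi(M)$, in either direction, and $q^M$ attains this order. Regularity is a mild assumption (see Appendix~\ref{app-reg}).

\begin{proposition}\label{p-reg}
The JMSS is regular in each of the following cases.
\begin{enumerate}
\item Condition \eqref{PDcond} holds.
\item Some $(\mathrm O_d)$ holds, and $\limsup_j\max\|F_{j,0}\|^{1/j}\le1$, where the maximum is over the possible paths.
\item The family $(F(r),H(r),Q(r))_{r\le K}$ lies outside a certain proper algebraic subset. In this case the $\U(r)$ are moreover trivial and the $F(r)$ are invertible.
\end{enumerate}
\end{proposition}

\begin{remark}
The two converse statements, namely the necessity of $(\mathrm O_M)$ and \eqref{lower}, concern the class $\CM$ and use the requirement on $m_0$ in (C2). They are not lower bounds for arbitrary filtering algorithms. For a JMSS which is not regular, Theorem~\ref{th1} applies, but we do not determine the exact order of the best KLD rate.
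\end{remark}

\section{Performance analysis on two examples}\label{sec-ex}

We return to the two examples of \cite{PD}. The comparison is analytical, and we report no simulations. We have not tried to optimize $M_0$ or $c$.

\subsection{The scalar model}

Let $m=p=1$, $F_k=a_k\ne0$ and $H_k=b_k\ne0$. The JMSS is regular with $d=n=1$. The KF started from a known $x_t$ has prediction variances $\tau_t=0$, $\tau_{j+1}=Q_{j+1}+a_{j+1}^2\tau_jR_j/(R_j+b_j^2\tau_j)$, and
\[
\Psi_{k,t}=\prod_{j=t}^{k-1}\frac{a_{j+1}R_j}{R_j+b_j^2\tau_j}.
\]
The predictor \eqref{sigma} is the output of this KF when the unknown $x_t$ is replaced by $y_t/b_t$. In our model $\Cov_q(u_k,v_t)=\Psi_{k,t}R_t/b_t$ for anchors $t$ and $k=t+L$. With the further correlations \eqref{Crec}, the predictor is the exact conditional mean of $x_k$, and the conditional variance is $\tau_k-\Psi_{k,t}^2R_t/b_t^2$.

To compare accuracies, take constant parameters. The models of \cite{PD} exist only if $a^2R<R+b^2Q$. The best of them has KLD rate $-\frac12\ln\big(1-a^2R/(R+b^2Q)\big)$ \cite[Sec.~IV-A]{PD}. Our models exist for all parameters. Since $\tau_j$ converges geometrically to a limit $\tau$, their KLD rate is of order $\rho^{2M}$, with $\rho=|a|R/(R+b^2\tau)<1$. For $a=b=Q=R=1$, the rate of \cite{PD} is $\frac12\ln2\approx0.35$. Ours is of order $\rho^{2M}$ with $\rho^2=(7-3\sqrt5)/2\approx0.146$, and no model of $\CM$ has a smaller order.

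\subsection{Target tracking from positions}

Let the state consist of a planar position and velocity. In regime $r$ the target turns at a constant rate $\Omega_r$ during the sampling period $h$, with $|\Omega_r|h<2\pi$. The experiments of \cite{PD} observe all four components. If only the position is observed, \eqref{PDcond} has no solution, because the next position depends on the velocity.

The matrix which maps the velocity to the position increment has determinant $2(1-\cos\Omega_rh)/\Omega_r^2>0$, or $h^2$ if $\Omega_r=0$. So two consecutive noiseless positions determine the state: $(\mathrm O_2)$ holds and the $\U(r)$ are trivial. Each $F(r)$ is invertible and acts on the velocity by a rotation, so $\|F_{j,0}\|$ grows at most linearly. By Proposition~\ref{p-reg} the JMSS is regular. Theorems~\ref{th1} and~\ref{th2} thus apply in full, for all positive definite noise covariances.

\section{Conclusion}

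We characterized the linear and Gaussian systems with jumps whose physical properties can be kept in a model with finite memory. For all of them we built models with an exact linear-time filter which approach the JMSS exponentially fast as the memory grows. For almost all systems, the accuracy of these models is optimal for their memory up to a constant factor.

\appendices

\section{Two facts on Gaussian vectors}

\begin{lemma}\label{l-norm}
Let $z$ be a standard Gaussian vector and let $A$ have full row rank. Then $\E(z|Az=b)=A^T(AA^T)^{-1}b$. This is the solution of $Az=b$ with least norm, and it has the form $A^T\mu$.
\end{lemma}

\begin{lemma}\label{l-kl}
If $\mathcal T$ is an invertible matrix with singular values $\varsigma_i$, then
$\KL(\N(0;\mathcal T\mathcal T^T)\|\N(0;I))=\frac12\sum_i(\varsigma_i^2-1-2\ln\varsigma_i)$. Consequently:
\begin{enumerate}
\item If $\|\Xi\|^2\le1/2$, the sum of the two KLDs between $\N(0;I)$ and the centered Gaussian law with covariance $\left[\begin{smallmatrix}I&\Xi\\ \Xi^T&I\end{smallmatrix}\right]$ is at most $2\|\Xi\|_F^2$.
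\item If $\mathcal T$ is block lower triangular, then $\mathcal T=U+\Delta$, where $U$ is block diagonal and orthogonal and $\|\Delta\|_F^2\le2\,\KL(\N(0;\mathcal T\mathcal T^T)\|\N(0;I))$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Lemma~\ref{l-norm} and the KLD formula are standard. In 1), each singular value $\varsigma$ of $\Xi$ gives two eigenvalues $1\pm\varsigma$ of the covariance, and contributes $\varsigma^2/(1-\varsigma^2)$ to the sum. In 2), $\det\mathcal T=\prod_k\det\mathcal T_{kk}$. So twice the KLD equals $\sum_{j<k}\|\mathcal T_{kj}\|_F^2$ plus the sum of $\varsigma^2-1-2\ln\varsigma$ over the singular values of the diagonal blocks. Since $\varsigma^2-1-2\ln\varsigma\ge(\varsigma-1)^2$, it suffices to take for $U$ the orthogonal polar factors of these blocks.
\end{IEEEproof}

\section{Proof of Propositions \ref{p-decay} and \ref{p-inner}}\label{app-ref}

\emph{Proposition~\ref{p-decay}.}
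By Lemma~\ref{l-norm}, the null trajectory minimizes $\En_t$ subject to \eqref{red}, \eqref{omega}, $s_t=\xi$ and $H_js_j+v_j=0$ for $t\le j<k$. At a grid time $i$, the constraints before and after $i$ are linked through $s_i$ only. So the restriction to $[i,k]$ is the null trajectory from $s_i$, which gives the first relation in \eqref{decay}.

Let $j<k$ be a grid time. One feasible continuation from $s_j$ is $v_j=-H_js_j$, $u_{j+1}=-\bF_{j+1}s_j$, with all later $u$ and $v$ equal to zero. As $\|W_t^{-1}\|\le2$, its energy is at most $c|s_j|^2$. Hence
\begin{equation}\label{kill}
\En_j\le c|s_j|^2 .
\end{equation}
If $j+n\le k$, then \eqref{rec}, with $H_ls_l=-v_l$, gives $|s_{j+n}|^2\le c(\En_j-\En_{j+n})$. Together with \eqref{kill} at $j+n$, this yields $\En_{j+n}\le c(\En_j-\En_{j+n})$, that is, $\En_{j+n}\le\frac c{1+c}\En_j$. Iterating from $i$, and using \eqref{kill} at $i$ and $|s_{j+n}|^2\le c\,\En_j$, we get \eqref{decay}.

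If $\varepsilon=0$, we run the same argument with steps of length $d$ starting from $i$. Intermediate times are covered by $\En_{j+1}\le\En_j$ and $|s_{j+1}|\le c(|s_j|+\En_j^{1/2})\le c|s_j|$.

\medskip
\emph{Proposition~\ref{p-inner}.}
Take $t=0$, and let $X=X_0$ be for the moment any matrix of norm at most $1/2$. By Lemma~\ref{l-norm} there are multipliers $\mu_{0:k-1}$ such that $(\alpha,\omega)$ is the gradient of the linear form $\sum_{j<k}\mu_j^T(H_js_j+v_j)$. With $\lambda_j=\sum_{i=j}^{k-1}\bF_{i,j}^TH_i^T\mu_i$, this gives
\begin{equation}\label{lagr}
\omega_{[0]}=W_0\,\mu_{[0]},\qquad \alpha_j=G_j\lambda_j\quad(1\le j<n),\qquad \alpha_n=G_n\lambda_n+X^T\mu_{[0]} .
\end{equation}
Put $w=|\omega_{[0]}|$, and write $O(w)$ for a vector of norm at most $cw$. Then $\mu_{[0]}=O(w)$, so for $1\le j\le n$
\begin{equation}\label{costate}
\lambda_j=\bF_{n,j}^T\lambda_n+O(w),\qquad \alpha_j=G_j\bF_{n,j}^TG_n^{-1}\alpha_n+O(w).
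\end{equation}
The first $n$ constraints therefore read
\begin{equation}\label{OB}
\mathcal O\xi+(B+X)\alpha_n=O(w),
\end{equation}
where, for $0\le j<n$, the $j$th block rows of $\mathcal O$ and $B$ are
\[
H_j\bF_{j,0}\qquad\text{and}\qquad\sum_{i=1}^jH_j\bF_{j,i}Q_i\bF_{n,i}^TG_n^{-1}.
\]
Both matrices depend on $r_{0:n}$ only, and not on $X$.

Since $pn\ge2m$, there is a $pn\times m$ matrix $Z$ with orthonormal columns such that $Z^T\mathcal O=0$. Write $Z^TB=US$, with $U$ orthogonal and $S$ positive semidefinite, and set $X=\varepsilon ZU$. Then $\|X\|=\varepsilon$. Multiplying \eqref{OB} by $Z^T$ gives $U(S+\varepsilon I)\alpha_n=O(w)$, whence $|\alpha_n|\le cw/\varepsilon$. By \eqref{costate} and \eqref{omega}, the same bound holds for $\alpha_{1:n}$ and $v_{[0]}$. By \eqref{rec}, it holds for $s_n$.

\section{Proof of Propositions \ref{p-valid} and \ref{p-forget}}\label{app-constr}

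\emph{Proposition~\ref{p-valid}.}
Let $t<i<k=t+L$ be anchors. From \eqref{sigma} and \eqref{error},
\[
G_k\Theta_{k,i}=\Cov_\pi(e_k,\alpha_i)=\Cov_\pi(s_k-\hat s,\alpha_i)-G_k\Lambda_t\Cov_\pi(\hat\omega,\alpha_i).
\]
Since $\Cov_\pi(\hat\omega)\preceq I$, the last term has norm at most $c\|\Lambda_t\|$. Applying \eqref{dec} between $i$ and $k$, we get
\[
s_k-\hat s=\Psi_{k,i}\big(s_i-\E_\pi(s_i|s_t,y_{t:k-1})\big)+\zeta_{k,i}.
\]
Here $\zeta_{k,i}$ is independent of $\alpha_i$. The bracket has covariance at most $cI$ by \eqref{bdd}, because $i-d\ge t$. Therefore
\[
\|\Theta_{k,i}\|\le c\,\theta^{k-i}+c\,\theta^{L/2},
\]
where $c$ and $\theta$ do not depend on $N$ or $L$.

Let $\Theta$ be the block matrix indexed by the anchors up to $T$, with blocks $\Theta_{k,i}$ for $k\ge L$ and $k-L<i<k$, and zero elsewhere. Summing the norms of its block diagonals gives
\[
\|\Theta\|\le c\,\theta^N/(1-\theta^N)+cL\,\theta^{L/2}.
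\]
We choose $N$ so that the first term is at most $1/4$. We then choose $L_0\ge2N$ so that, for $L\ge L_0$, the second term, $\varepsilon$ and all the $\|\Lambda_t\|$ are at most $1/4$. Recursion \eqref{Crec} says that $(I+\Theta)C^{(T)}=\Lambda$, where $\Lambda$ has the blocks $\Lambda_t$ in the positions $(t+L,t)$ and zero elsewhere. As $\|(I+\Theta)^{-1}\|\le2$, \eqref{Cbound} follows.

\medskip
\emph{Proposition~\ref{p-forget}.}
Let $t=k-L$. We first treat the variables which precede the window. By \eqref{error}, $e_k$ involves only $\alpha_{t+1:k}$ and $\omega_{t:k-1}$, so it is uncorrelated with $x_0$ and $\alpha_{1:t}$. For an anchor $t'<t$, the last line of \eqref{Crec} gives
\[
\Cov_q(e_k,\omega_{[t']})=G_k\Big(C_{k,t'}+\sum_{i\text{ anchor},\ t<i<k}\Theta_{k,i}C_{i,t'}\Big)=0 .
\]
The remaining components of $\omega_{0:t-1}$ are uncorrelated with all other $\alpha_j$ and $\omega_j$. Hence $e_k$ is uncorrelated with $s_t$ and $y_{0:t-1}$.

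We now treat the window. Let $\eta$ be the vector with blocks $y_j-H_j\bF_{j,t}s_t$, $t\le j<k$. It is linear in $(\alpha_{t+1:k-1},\omega_{t:k-1})$. Among the variables $(\alpha_{t+1:k},\omega_{t:k-1})$, the only covariance which differs between $q$ and $\pi$ is $\Cov_q(\alpha_k,\omega_{[t]})=\Lambda_t$. So $\Cov_q(e_k)$ depends on $r_{t:k}$ only, and
\begin{equation}\label{cancel}
\Cov_q(e_k,\eta)=\Cov_\pi(e_k,\eta)+G_k\Lambda_t\Cov_\pi(\omega_{[t]},\eta).
\end{equation}
Since $\eta$ is a function of $(s_t,y_{t:k-1})$, both $s_k-\hat s$ and $\omega_{[t]}-\hat\omega$ are orthogonal to it under $\pi$. By \eqref{sigma},
$\Cov_\pi(e_k,\eta)=-G_k\Lambda_t\Cov_\pi(\omega_{[t]},\eta)$, so \eqref{cancel} vanishes. Thus the centered Gaussian vector $e_k$ is independent of $(s_t,y_{0:t-1},\eta)$, and hence of $y_{0:k-1}$.

\section{Proof of Proposition \ref{p-affine} and Theorem \ref{th1}}\label{app-filter}

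\emph{Proposition~\ref{p-affine}.}
Condition (C1) follows from Proposition~\ref{p-inv}. In what follows all expectations are under $q(\cdot|\rr)$. For $j\ge L$, put $k=N\lfloor j/N\rfloor$ and $t(j)=k-L$. By \eqref{cross}, $(\alpha_{k+1:j},v_{k:j})$ is independent of $(s_k,y_{0:k-1})$, and its law depends on $r_{k:j}$ only. We start from the pdf of Proposition~\ref{p-forget} and condition on $y_{k:j-1}$, or on $y_{k:j}$. This shows that
\[
\E(s_j|y_{0:j-1}),\qquad \E(s_j|y_{0:j}),\qquad \E(y_j|y_{0:j-1})
\]
are linear in the observations from time $t(j)$ on. The three corresponding errors are linear in $(e_k,\alpha_{k+1:j},v_{k:j})$, and hence in $(\alpha_{t(j)+1:j},v_{t(j):j})$. All coefficients and covariances depend only on $j\bmod N$ and $r_{t(j):j}$, and none involves $m_0$. Since $j-t(j)<L+N\le M$, (C2) holds.

Now let $j\ge M$ and $t=t(j-1)\ge j-M$. Put
\[
\nu_j=y_j-\E(y_j|y_{0:j-1}),\qquad
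\hat u_j=\E(u_j|y_{0:j-1})=\E(s_j|y_{0:j-1})-\bF_j\E(s_{j-1}|y_{0:j-1}),
\]
and $\tilde u_j=u_j-\hat u_j$. By the previous paragraph, $\nu_j$ and $\tilde u_j$ are linear in $(\alpha_{t+1:j},v_{t:j})$. These noises are independent of $x_t$, and by \eqref{cross} their law depends on $r_{t:j}$ only. Moreover $x_i-F_{i,t}x_t$ is linear in $\alpha_{t+1:i}$. Therefore
\[
U_j=\Cov(x_{j-1},\tilde u_j),\qquad Y_j=\Cov(x_j,\nu_j),\qquad\Cov(\tilde u_j)
\]
depend only on $j\bmod N$ and $r_{t:j}$. Gaussian conditioning in $x_j=F_jx_{j-1}+u_j$ gives \eqref{affine} with
\[
\beta_j=\hat u_j+Y_jS_j^{-1}\nu_j,\qquad
V_j=F_jU_j+U_j^TF_j^T+\Cov(\tilde u_j)-Y_jS_j^{-1}Y_j^T .
\]

\medskip
\emph{Theorem~\ref{th1}.}
Let $q\in\CM$. By (C1), $\E_q(y_k|\rr)=H_kF_{k,0}m_0(r_0)$. Taking expectations in (C2) and letting $m_0$ vary, we obtain
\begin{equation}\label{unbiased}
H_kF_{k,0}=\sum_{l=1}^MA_{k,l}H_{k-l}F_{k-l,0},\qquad k\ge M .
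\end{equation}
For $k=M$ this implies $(\mathrm O_M)$.

We turn to the converse. Item 1) is Proposition~\ref{p-inv}, and the first part of item 2) is steps S.1--S.3. If the $\U(r)$ are trivial, then $x_j=s_j$. As shown above, the Gaussian pdf $q^M(x_j|y_{0:j},\rr)$ then depends on $\rr$ through $r_{j-M+1:j}$ only. The filtering pdf is the mixture of these Gaussians, with weights proportional to $w^0_j$.

For item 3), fix $\rr$. The vector $(x_{0:T},y_{0:T})$ is an invertible linear image of $(x_0,\alpha_{1:T},v_{0:T})$. Let $\Xi=\Cov_q(\alpha_{1:T},v_{0:T})$. The two families of blocks in \eqref{cross} lie in different rows of $\Xi$, and $\|W_t\|\le1$. So $\|\Xi\|^2\le\varepsilon^2+\|C^{(T)}\|^2\le1/2$. Lemma~\ref{l-kl} and \eqref{Cbound}, averaged over $\rr$, give
\begin{equation}\label{Jbound}
\mathcal J_T(q^M)\le 2\,\E\|\Xi\|_F^2\le c\,T\varepsilon^2+c\sum_{t\text{ anchor},\ t+L\le T}\E\|\Lambda_t\|^2 .
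\end{equation}
By \eqref{Lambda} and $L>M-2N$, this is at most $cT\theta^M$.

\section{Proof of Theorem \ref{th2}}\label{app-opt}

In this appendix $\Psi$ is computed for $\varepsilon=0$. Covariances and conditional expectations are under $p^1(\cdot|\rr)$.

\emph{Step 1: two properties of $\Psi$.}
The KF started from a known $s_i$ gives
\[
\Psi_{j+1,i}=\bF_{j+1}(I-\Gamma_jH_j)\Psi_{j,i},\qquad \Gamma_j=\Sigma_jH_j^T(H_j\Sigma_jH_j^T+I)^{-1},
\]
where $\Sigma_j=\Cov(s_j|s_i,y_{i:j-1})$. This matrix is bounded: by \eqref{bdd} if $j\ge i+d$, and trivially otherwise. So $j\mapsto\Psi_{j,i}\xi$ solves \eqref{red} with inputs of norm at most $c|H_j\Psi_{j,i}\xi|$, and \eqref{rec} gives
\begin{equation}\label{psi1}
\|\Psi_{k+d,i}\|\le c\sum_{j=k}^{k+d-1}\|H_j\Psi_{j,i}\|,\qquad k\ge i .
\end{equation}
Since the $F(r)$ are invertible, $\dim\U(r_j)$ is nondecreasing along possible paths. By irreducibility it is constant. Hence the matrix $F_{j+1}(I-\Gamma_jH_j)$ maps $\U(r_j)$ onto $\U(r_{j+1})$. Its inverse $(I+\Sigma_jH_j^TH_j)F_{j+1}^{-1}$ is bounded, so it reduces the distance to these subspaces by at most a constant factor. For $j>i$ the range of $\Psi_{j,i}$ is orthogonal to $\U(r_j)$. We conclude that
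\begin{equation}\label{psi2}
\|\Psi_{j,i}\|\le c\,\|\Psi_{j+1,i}\|\quad(j>i),\qquad\text{and so}\qquad\psi(l)\le c\,\psi(l+1)\quad(l\ge1).
\end{equation}

\emph{Step 2: the upper bound.}
In the regular case $\varepsilon=0$ and $\kappa=1$. The law of $r_t$ is at most a constant times the stationary law. So \eqref{Lambda} and \eqref{Jbound} give $\mathcal J_T(q^M)\le cT\psi(L-n)$. Since $M-3N\le L-n\le M$, \eqref{upper} follows from \eqref{psi2}. The statement on windows follows from Proposition~\ref{p-inv}, once $M_0\ge3N$.

\emph{Step 3: the KLD of a competitor.}
Let $q\in\CM$, and fix $\rr$ and $T$. The Gaussian laws of $y_{0:T}$ under $p^1$ and $q$ have the same mean. We may assume that the second is nondegenerate, for otherwise both KLDs are infinite. Let $\mathcal B$ and $\mathcal B'$ be the block lower triangular matrices which map the centered vector $y_{0:T}$ to its normalized innovations, under $p^1$ and under $q$ respectively.

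Let $\KL_\rr$ be either of the two KLDs between these laws. It has the form given in Lemma~\ref{l-kl}, with $\mathcal T=\mathcal B'\mathcal B^{-1}$ for the direction $p^1\|q$, and $\mathcal T=\mathcal B\mathcal B'^{-1}$ for the direction $q\|p^1$. Write $\mathcal T=U+\Delta$ as in that lemma, and let $\delta_k$ be the squared Frobenius norm of the $k$th block row of $\Delta$. Then $\sum_k\delta_k\le2\KL_\rr$. We claim that
\begin{equation}\label{claim}
\|H_k\Psi_{k,i}\|^2\le c\,\delta_k+c\,\theta^{2M}\sum_{j=i}^{i+M-1}\delta_j\qquad\text{for } i\ge d,\quad i+M\le k\le T .
\end{equation}

\emph{Step 4: a test vector.}
Let $z=s_i-\E(s_i|y_{0:i-1})$; its covariance is bounded by \eqref{bdd}. For a unit vector $\xi$ put
\[
\chi=\Cov(y_{0:T},z)\,\xi,\qquad h=\mathcal B\chi,\qquad h'=\mathcal B'\chi .
\]
As $\mathcal By_{0:T}$ has identity covariance, $|h|\le c$. Next, $\chi_j=0$ for $j<i$, and $\chi_j=H_jF_{j,i}\Cov(z)\xi$ for $j\ge i$. Multiplying \eqref{unbiased} on the right by $F_{i,0}^{-1}$ shows that $\chi_j=\sum_lA_{j,l}\chi_{j-l}$ for $j\ge i+M$. Hence $h'$ is supported in the window $\{i,\dots,i+M-1\}$.

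We now compute $h_k$. By \eqref{dec}, the innovation of $y_k$ under $p^1$ is
\[
H_k\Psi_{k,i}\big(s_i-\E(s_i|y_{0:k-1})\big)+H_k\zeta_{k,i}+v_k .
\]
Its covariance is bounded, by \eqref{bdd}. Its covariance with $z$ is $H_k\Psi_{k,i}\Cov(s_i|y_{0:k-1})$. Conditioning further on all the other states gives
\[
\Cov(s_i|y_{0:k-1})\succeq\big(Q_i^{-1}+\bF_{i+1}^TQ_{i+1}^{-1}\bF_{i+1}+H_i^TH_i\big)^{-1}\succeq I/c .
\]
So we can choose $\xi$ such that $\|H_k\Psi_{k,i}\|\le c\,|h_k|$.

\emph{Step 5: proof of \eqref{claim}.}
In the direction $p^1\|q$ we have $h'=(U+\Delta)h$ and $h'_k=0$. So $|h_k|^2\le\delta_k|h|^2\le c\,\delta_k$.

In the direction $q\|p^1$ we have $h=(U+\Delta)h'$ and $h'_k=0$, so $|h_k|^2\le\delta_k|h'|^2$. Suppose that $\sum_{j=i}^{i+M-1}\delta_j\le1/4$. The rows of the window then give $|h|\ge|h'|-|h'|/2$, so $|h'|\le c$, and again $|h_k|^2\le c\,\delta_k$. If the sum exceeds $1/4$, \eqref{claim} follows directly from $\|\Psi_{k,i}\|\le c\,\theta^M$.

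\emph{Step 6: conclusion.}
Insert \eqref{claim} in \eqref{psi1}, taken at $k=i+M$, and sum over $i$. Since $M\theta^{2M}$ is bounded,
\[
\sum_{i=d}^{T-M-d}\|\Psi_{i+M+d,i}\|^2\le c\,(1+M\theta^{2M})\sum_k\delta_k\le c\,\KL_\rr .
\]
By the chain rule and the data processing inequality, $\E\,\KL_\rr$ is at most the corresponding KLD $\KL_T$. The Ces\`aro averages of the laws of $r_i$ converge to the stationary law. So the expectation of the left side, divided by $T$, tends to $\psi(M+d)$. With \eqref{psi2}, this proves \eqref{lower}.

\section{Proof of Proposition \ref{p-reg}}\label{app-reg}

We consider null trajectories on $[0,k]$ with $\varepsilon=0$, so that $\omega_j=v_j=-H_js_j$.

1) Here $d=1$, and \eqref{rec} gives $|\bF_1s_0|\le c|H_0s_0|=c|v_0|$. The continuation used for \eqref{kill} then has energy at most $c|v_0|^2$. Hence $|u_1|\le c|v_0|$ and $|s_1|\le c|v_0|$, which is regularity with $n=1$.

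2) In this part $c$ and $\theta$ do not depend on $n$, and $c_n$ may. Let $k\ge n>d$, and let $\phi_n$ be the largest norm of a product of at most $n$ matrices $F(r)$ along a possible path. It also bounds the products of the $\bF_j$. By \eqref{lagr} and \eqref{decay},
$|\lambda_n|\le c|\alpha_n|\le c\,\En_{n-1}^{1/2}\le c\,\theta^n|s_d|$. By \eqref{costate},
$|\alpha_j|\le c\,\phi_n\theta^n|s_d|+c_n|v_{0:n-1}|$ for $j\le d$. Then \eqref{rec} gives
\[
|s_d|\le c\,\phi_n\theta^n|s_d|+c_n|v_{0:n-1}| .
\]
By assumption $\phi_n\theta^n\to0$. For $n$ large we obtain $|s_n|\le c|s_d|\le c_n|v_{0:n-1}|$.

3) Take $n=2m$. For each possible path, form the matrix $[\mathcal O,\ BG_n]$ of \eqref{OB}, with $F$ in place of $\bF$ and with the original matrices $H(r)$. (The scaling by $R^{-1/2}$ does not affect its rank.) Suppose that all these matrices have full column rank. Then $\mathcal O$ is injective, so $(\mathrm O_n)$ holds, the $\U(r)$ are trivial and $\bF=F$. Equation \eqref{OB} with $X=0$ bounds $\xi$ and $\alpha_n$ by $c|v_{0:n-1}|$. By \eqref{costate} the same bound holds for $s_n$, so the JMSS is regular.

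For each path, the Gram determinant of $[\mathcal O,\ BG_n]$ is a polynomial in $(F(r),H(r),Q(r))_r$. It remains to see that it is not identically zero. In every regime take $Q=I$, $F=\mathrm{diag}(f_1,\dots,f_m)$ with distinct $f_i\in(0,1)$, and $(1,\dots,1)$ as the first row of $H$. The first entry of the $j$th block of $\mathcal O\xi+BG_n\lambda$ is then
\[
\sum_{i=1}^m\Big(f_i^{\,j}\xi_i+\frac{f_i^{\,n}(f_i^{-j}-f_i^{\,j})}{1-f_i^2}\,\lambda_i\Big),\qquad 0\le j<2m .
\]
The $2m$ numbers $f_i^{\pm1}$ are distinct. By the Vandermonde determinant, these entries all vanish only if $\lambda=0$ and $\xi=0$. The exceptional set is the union of the zero sets of these finitely many polynomials and of the $\det F(r)$.

\end{document}
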